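# The price in data of removing redundancy from teams of finite learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An $[m,n]$-team consists of $n$ machines that read the graph of a computable function and make at most one conjecture each. It succeeds as soon as $m$ correct programs have been conjectured. Jain, Sharma and Velauthapillai showed that every team with success ratio $\frac12$ can be replaced by a $[1,2]$-team or a $[2,4]$-team. We ask how much more data a replacement must read, for machines that halt on every finite input. A simulation is *prompt* if it never needs more data than the original team.

- If the simulated team has ratio above $\frac12$, every inclusion between team classes has a prompt simulation.
- If its ratio is at most $\frac12$ and the ratio is not lowered, only copying works: all $[m,n]$-teams can be promptly simulated by $[q,s]$-teams just in case $(q,s)$ is an integer multiple of $(m,n)$. Otherwise there is a team for which every bound on the delay computes the halting problem.
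- No fixed number of spare machines repairs this. Prompt simulation of all teams of ratio $\frac12$ by teams with $q$ successful members needs $2q+\Omega(\log q)$ machines, and $2q+O(\sqrt q)$ suffice.

## 1 Introduction

A finite learner examines the values of an unknown computable function and commits itself, once only, to a program. A team of such learners may have some of its members fail. The collections of functions on which some team of $n$ machines always has $m$ correct members form the class $\mathbf{Team}^m_n\mathbf{Fin}$. The fraction $m/n$ is the *success ratio*.

Above ratio $\frac12$, these classes depend only on the ratio and form a discrete hierarchy [Fre79, DPVW91]. At ratio $\frac12$, Jain, Sharma and Velauthapillai [JSV95] proved that there are exactly two classes:

$$\mathbf{Team}^{m}_{2m}\mathbf{Fin}=\begin{cases}\mathbf{Team}^1_2\mathbf{Fin}&\text{if $m$ is odd,}\\ \mathbf{Team}^2_4\mathbf{Fin}&\text{if $m$ is even.}\end{cases}$$

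The larger class also contains everything that a probabilistic machine can identify with probability $\frac12$ [DPVW91], or even with a fixed probability above $\frac{24}{49}$ [DKV92]. Below that point the picture becomes very complicated; see the survey [Amb01].

These simulations involve waiting. When [JSV95] replaces $4j+2$ machines by two, the second new machine is silent until $3j+2$ conjectures have appeared. The original team may have had its $2j+1$ correct programs long before. Can the simulations be improved so that they do not fall behind?

Write $[m,n]\preceq[q,s]$ if every $[m,n]$-team can be replaced by an $[q,s]$-team that succeeds at least as early on every function. For $m/n>\frac12$ we show that waiting is unnecessary:

$$[m,n]\preceq[q,s]\iff \mathbf{Team}^m_n\mathbf{Fin}\subseteq\mathbf{Team}^q_s\mathbf{Fin}.$$

In contrast, for $m/n\le\frac12$ and $q/s\ge m/n$,

$$[m,n]\preceq[q,s]\iff (q,s)=(cm,cn)\text{ for some integer }c.$$

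The second equivalence survives if we allow any delay bound that does not compute the halting problem. This is sharp, since every simulation of one team by another has a delay bound computable from the halting problem. Thus the two classes at ratio $\frac12$ unfold into the whole divisibility order when data are counted. The same method determines the entire hierarchy of probabilistic learners under prompt simulation.

One might suspect that the obstacle is a rounding error, which a few spare machines would absorb. We show that it is not:

$$[8q,16q]\preceq[q,2q+k]\ \Longrightarrow\ k>\tfrac1{300}\log_2 q.$$

Comparing learners by the data they need goes back to Gold [Gol67]; see also Daley and Smith [DS86]. We know of no earlier treatment of this question for simulations between finite teams. Several ingredients are borrowed.

- Self-describing functions and the rounding of votes come from [Fre79, DPVW91, JSV95].
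- Trees labelled by numbers of conjectures, with gaps given by halting times, were used by Kummer [Kum94] and Ambainis [Amb08]. Kummer asked which oracles overcome a noninclusion. Our learners have no oracle, and our bounds apply also to inclusions that hold.
- The halving step in Theorem 3 adapts the usual lower bound for cup games; see [BFK19] and its references.

Section 2 contains the definitions and Section 3 the results.

## 2 Preliminaries

### 2.1 Notation

We fix an acceptable programming system $\varphi$ with step counting measure $\Phi$. The halting problem is $K=\{z\mid\varphi_z(z)\downarrow\}$, and $\le_T$ is Turing reducibility.

SEQ is the set of finite sequences of natural numbers, and $f[t]=(f(0),\dots,f(t-1))$. We write $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $\tau^-$ for $\tau$ without its last entry. A program *extends* $\tau$ if it outputs $\tau(i)$ on each $i<|\tau|$. For integers, $(i,j]=\{i+1,\dots,j\}$.

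### 2.2 Finite identification by teams and probabilistic machines

As in [JSV95], a *machine* computes a total map from SEQ to programs and the symbol $\perp$, which means "no conjecture". We assume that it repeats its first conjecture on all longer inputs.

**Definition 1** An *$[m,n]$-team* $\mathbf M$, where $1\le m\le n$, is a list of $n$ machines with threshold $m$. Its *success point* $\mathrm{Succ}(\mathbf M,f)$ is the least $t$ such that at least $m$ members output programs for $f$ on $f[t]$. It is $\infty$ if there is no such $t$.

$\mathbf{Team}^m_n\mathbf{Fin}$ consists of the sets of recursive functions on which some $[m,n]$-team has finite success points.

**Definition 2** A *$\langle p\rangle$-learner* $\mathbf P$, where $0<p\le1$, has threshold $p$ and uses a fair die with finitely many sides. For every fixed sequence of tosses, it halts on all finite inputs and repeats its first conjecture. $\mathrm{Succ}(\mathbf P,f)$ is the least $t$ such that $\mathbf P(f[t])$ is a program for $f$ with probability at least $p$, or $\infty$ if there is none.

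By König's lemma, $\mathbf P$ uses boundedly many tosses on any finite set of inputs, and a bound can be computed. Choosing a random member turns an $[m,n]$-team into an $\langle m/n\rangle$-learner with the same success points.

We use the following known facts [Fre79, DPVW91]; see [JSV95, Theorems 1 and 2] and [Amb01, Theorem 1]. For $k\ge1$, let

$$F_k=\left\{p\ \middle|\ \tfrac{k+1}{2k+1}<p\le\tfrac{k}{2k-1}\right\}.$$

Each team criterion with ratio in $F_k$, and each success probability in $F_k$, yields exactly the class $\mathbf{Team}^k_{2k-1}\mathbf{Fin}$. These classes increase strictly with $k$.

### 2.3 Prompt simulation

**Definition 3** Let $h$ map SEQ to the natural numbers. A learner $\mathbf N$ *simulates* $\mathbf M$ *within* $h$ if

$$\mathrm{Succ}(\mathbf N,f)\le h\big(f[\mathrm{Succ}(\mathbf M,f)]\big)$$

whenever $\mathrm{Succ}(\mathbf M,f)<\infty$. The simulation is *prompt* if this holds with $h(\sigma)=|\sigma|$.

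For types $A,B$ of the form $[m,n]$ or $\langle p\rangle$, write $A\preceq B$ if every learner of type $A$ is promptly simulated by one of type $B$. Write $A\preceq^*B$ if every learner of type $A$ is simulated by one of type $B$ within some $h$ with $K\not\le_T h$.

Clearly $A\preceq B$ implies $A\preceq^*B$. The next observation explains the condition on $h$.

**Proposition 1** *If a team $\mathbf N$ succeeds wherever a team $\mathbf M$ does, then $\mathbf N$ simulates $\mathbf M$ within some $h\le_T K$.*

PROOF. Given $\sigma$, consider each program $e$ conjectured by $\mathbf M$ on $\sigma$ and each member of $\mathbf N$. Ask $K$ whether that member conjectures on some initial segment of $\varphi_e$. If it does, find the least such length. Let $h(\sigma)$ be the largest length found, or $0$ if there is none. ∎

## 3 Results

We treat ratios above $\frac12$ first. We then develop one diagonalization for all remaining ratios, and finally consider spare machines.

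### 3.1 Success ratios above $\frac12$

**Theorem 1** *If $p>\frac12$ and $p>\frac{q+1}{s+2}$, then $\langle p\rangle\preceq[q,s]$.*

Informally, each new program is a token that moves along the tree SEQ and stands for probability $p/(q+1)$. When a sequence needs tokens, we bring the nearest ones. Once the simulated learner has succeeded on $f$, its correct programs hold a majority. No rival can then arise further along $f$, so the tokens already present can safely follow $f$.

PROOF. Let $\mathbf P$ be a $\langle p\rangle$-learner. Lowering the threshold cannot increase success points, so we may assume that $p$ is rational. Put $w=p/(q+1)$. Let $\mu(\sigma)$ be the probability that $\mathbf P(\sigma)\ne\perp$, and let

$$b(\sigma)=\max\big(0,\lfloor\mu(\sigma)/w\rfloor-1\big).$$

Since $1/w<s+2$, we have $b(\sigma)\le s$. The $i$-th new machine conjectures at each minimal $\sigma$ with $b(\sigma)\ge i$. We call this conjecture a *token born at* $\sigma$. A token has a *position*, initially $\sigma$, which can only be extended. Its program computes the union of its positions.

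Call $\tau$ *supported* if $\mathbf P(\tau)$ is a program extending $\tau$ with probability at least $p$. For nonempty $\tau$, let $x(\tau)$ be the probability that $\mathbf P(\tau^-)$ is a program extending $\tau$. Call $\tau$ *forced* if $x(\tau)\ge p$. Both properties are recursively enumerable, and forced sequences are supported.

Execute the following rules one at a time, each infinitely often for each eligible $\tau$.

- **Rule A**, for supported $\tau$. While fewer than $q$ tokens born at prefixes of $\tau$ have positions extending $\tau$, take a token whose position is a proper prefix of $\tau$, as long as possible, and move it to $\tau$.
- **Rule B**, for forced $\tau$. Move every token at $\tau^-$ to $\tau$.

Let $y(\tau)$ count the tokens born at proper prefixes of $\tau$ whose current positions extend $\tau$. We show that Rule A always finds a token and that

$$y(\pi)\le x(\pi)/w\quad\text{for every nonempty $\pi$ that is not forced.}\tag{1}$$

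This holds initially, and Rule B preserves it. Consider Rule A at $\tau$. Call $\nu$ an *exit* if $\nu^-$ is a proper prefix of $\tau$ but $\nu\not\subseteq\tau$. The events defining the numbers $x(\nu)$ for exits $\nu$ are pairwise disjoint, and are disjoint from the event supporting $\tau$. Hence

$$p+\sum_\nu x(\nu)\le\mu(\tau)\le1.$$

As $p>\frac12$, no exit is forced. By (1) and integrality, $\sum_\nu y(\nu)\le b(\tau)-q$. So at least $q$ tokens born at prefixes of $\tau$ have positions comparable with $\tau$, and the rule finds a token.

Suppose that the move increases $y(\pi)$. Then $\pi\subseteq\tau$. Let $\sum'$ range over the exits $\nu$ with $\pi\subseteq\nu^-$. Disjointness gives

$$p+{\sum}'x(\nu)\le x(\pi)+\mu(\tau)-\mu(\pi^-).$$

By the choice of token, no position $\rho$ with $\pi\subseteq\rho\subsetneq\tau$ is occupied. So after the move,

$$y(\pi)+b(\tau)-b(\pi^-)\le q+{\sum}'y(\nu).$$

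The moved token shows that $b(\pi^-)\ge1$, whence $b(\tau)-b(\pi^-)>(\mu(\tau)-\mu(\pi^-))/w-1$. These three inequalities, (1) for the exits, and $q+1=p/w$ give $y(\pi)<x(\pi)/w$. Thus (1) is preserved.

Now let $\sigma=f[\mathrm{Succ}(\mathbf P,f)]$. Then $\sigma$ is supported, and every longer prefix of $f$ is forced. A supported extension of $\sigma$ must be a prefix of $f$, since otherwise it would have a forced exit. Rule A ensures that $q$ tokens born at prefixes of $\sigma$ reach positions extending $\sigma$. Tokens move only to supported sequences, so these tokens never leave $f$. Rule B moves them arbitrarily far. Hence they compute $f$. ∎

**Corollary 1** *If $m/n>\frac12$, then $[m,n]\preceq[q,s]$ if and only if $\mathbf{Team}^m_n\mathbf{Fin}\subseteq\mathbf{Team}^q_s\mathbf{Fin}$.*

PROOF. Prompt simulation implies inclusion. Conversely, let $m/n\in F_k$. By Section 2.2, inclusion implies $q/s\le k/(2k-1)$. So $u=\max(0,2q-s)$ satisfies $ku\le q$.

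Theorem 1 provides prompt simulations by a $[k,2k-1]$-team and by a $[1,2]$-team. Join $u$ copies of the first with $q-ku$ copies of the second. This gives $q$ timely successes with $2q-u\le s$ machines. ∎

**Corollary 2** *For every $m$, $[m,2m]\preceq[1,3]$.*

PROOF. Rearrange the team so that its $i$-th member outputs the $i$-th conjecture to appear. Simulate the first $2m-1$ members, with threshold $m$, promptly by a $[1,2]$-team. Keep the last member as the third machine. ∎

### 3.2 Success ratios $\frac12$ and below

**Theorem 2** *Let $n\ge2m$.*

*(a) If $[m,n]\preceq^*\langle p\rangle$, then $p\le m/n$.*

*(b) If $q/s\ge m/n$, the following are equivalent: $[m,n]\preceq[q,s]$; $[m,n]\preceq^*[q,s]$; and $(q,s)=(cm,cn)$ for some integer $c$.*

We first illustrate the main idea on the simulation of $[3,6]$ by $[1,2]$ in [JSV95]. There the simulating programs $X$ and $Y$ are issued at the third and fifth conjectures. Call the original programs $p_1,\dots,p_6$, and let them appear far apart.

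Let $p_1,p_4,p_6$ compute $f$. If $X$ follows $f$, then $p_2$, $p_3$ and a different fourth program can compute a function on which $Y$ is never issued. So $Y$ must follow $f$. Now let $p_2$ compute $f$ too. The success point moves back to the fourth conjecture, and $Y$ has come too late. Thus $X$ must also follow $f$. Finally, $p_3$, $p_5$ and a different sixth program compute a function that both $X$ and $Y$ miss.

The formal proof must handle every possible timing of the simulating conjectures. Our first lemma supplies long gaps. Its proof follows the familiar pattern of nonspeedup arguments for bounded queries.

**Lemma 1** *Let $K\not\le_T h$, and let $H\le_T h$ be a total function of a tuple $z=(z_0,\dots,z_d)$ and a finite list of numbers. There is $z\in K^{d+1}$ whose halting times $t_i=\Phi_{z_i}(z_i)$ satisfy $t_i>H(z;t_0,\dots,t_{i-1})$ for all $i\le d$.*

PROOF. Use induction on the length of the tuple, the empty tuple being trivial. Fix $z_d=y$. By induction there are $z_0,\dots,z_{d-1}\in K$ satisfying the first $d$ inequalities. With oracle $h$, we can find them uniformly in $y$.

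Suppose that the last inequality fails for every $y\in K$. Then $y\in K$ if and only if $\Phi_y(y)\le H(z;t_0,\dots,t_{d-1})$. This gives $K\le_T h$, a contradiction. ∎

**The team to be simulated.** Define an $[m,n]$-team $\mathbf U$ as follows. Its $r$-th member waits for the $r$-th odd entry of the input. If that entry is $2\langle e,a\rangle+1$, where $\langle\cdot,\cdot\rangle$ is a pairing function, it conjectures $e$. We say that the entry *announces* $e$ with label $a$.

Suppose that $\mathbf N$ simulates $\mathbf U$ within $h$, where $K\not\le_T h$. We handle two cases together.

- $\mathbf N$ is a $[q,s]$-team. Its *runs* are its members, each of weight $1$. Put $W=s$ and $\varepsilon=1$.
- $\mathbf N$ is a $\langle q\rangle$-learner with $q$ rational. Its runs are sequences of tosses, weighted by probability. Put $W=1$ and fix a rational $\varepsilon>0$.

**The tree.** Put $d=n-m$ and $D=(\lceil W/\varepsilon\rceil+1)^{d+1}$. The *nodes* are the strings of length at most $d$ over $\{1,\dots,2D+1\}$. The *level* of a node is its length. The root carries $m$ programs, and every other node carries one.

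Given these programs and numbers $t_0,\dots,t_d$, define sequences as follows.

- $\sigma_{\mathrm{root}}$ consists of $m$ entries announcing the root programs with label $0$.
- $\tau_\alpha$ is $\sigma_\alpha$ followed by $t_{|\alpha|}$ zeros.
- $\sigma_{\alpha a}$ is $\tau_\alpha$ followed by an entry announcing the program of $\alpha a$ with label $a$.

A *tail at* $\alpha$ is a function $\tau_\alpha(2a)0^\infty$, where $a$ is any natural number. Its *stem* is $\tau_\alpha(2a)$. Distinct tails have incomparable stems.

A *token at* $\alpha$ is the conjecture of a run of $\mathbf N$ that has conjectured on $\tau_\alpha$ but not on $\tau_{\alpha^-}$. At the root the second condition is omitted. The token has the weight of its run. Since $\mathbf N$ is total, all tokens and weights can be computed without running any conjectured program.

Round the total token weight at each node up to a multiple of $\varepsilon$. Colour each leaf by the list of rounded weights along its path. There are at most $D$ colours. Working towards the root, give each node a colour shared by three of its children. This yields a ternary subtree of depth $d$ whose leaves all have one colour $(c_0,\dots,c_d)$, the *profile*. From now on we use only this subtree.

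Put $C=\sum_i c_i$ and $c(I)=\sum_{i\in I}c_i$. For a team, the $c_i$ are exact counts and $C\le s$. For a probabilistic learner, $C\le1+(d+1)\varepsilon$.

**The programs.** Given a parameter $z=(z_0,\dots,z_d)$, the programs wait for all $t_i=\Phi_{z_i}(z_i)$ to be defined. They then compute the sequences, tokens, subtree and profile, and follow an effective *strategy* described below. By the multiple recursion theorem with parameters [Smu61], their indices are total computable functions of $z$.

For $|\alpha|=i$, the sequence $\sigma_\alpha$ is computable from $z,t_0,\dots,t_{i-1}$. So Lemma 1 gives $z\in K^{d+1}$ with $t_{|\alpha|}>h(\sigma_\alpha)$ for every node $\alpha$. Fix this $z$. Whatever strategy was specified, we have:

> **(R)** Let $f\supseteq\tau_\alpha$ and $j\le|\alpha|$. If $m$ programs of levels at most $j$ on the path to $\alpha$ compute $f$, then the tokens of levels at most $j$ on that path that compute $f$ weigh at least $q$.

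Indeed, $\mathrm{Succ}(\mathbf U,f)=|\sigma_\beta|$ for some $\beta\subseteq\alpha$ of level at most $j$, and $h(\sigma_\beta)\le|\tau_\beta|$.

Lemmas 2 and 3 assert finitely many decidable inequalities about the profile. For each violation, their proofs give a strategy that contradicts (R). Our programs follow the strategy for the first violated inequality. Hence none is violated for the chosen $z$. This conclusion does not depend on what the programs do when there is no violation.

To *send* a program along $f$ means to let it enumerate the values of $f$ in order. Fix a leaf and call its path the *main path*.

**Lemma 2** *We have $c_0\ge q$. Moreover, write $n=um+v$ with $0\le v<m$. If $I\subseteq(0,d]$ and $J\subseteq(v,d]$ are possibly empty intervals with $|I|+|J|=m-v$, then*

$$C+c(I)+c(J)\ge(u+1)q.$$

PROOF. If $c_0<q$, send all root programs along a tail at the root.

For the second assertion, write $I=(i,i']$ and $J=(j,j']$, representing an empty interval as $(d,d]$. Choose a path that leaves the main path after level $i$ and ends at level $i'$, and a tail $f_I$ at its end. If $I$ is empty, this is a tail at the main leaf. Choose $f_J$ likewise, using the third child if both paths leave at the same node. Choose $u-1$ further tails at the main leaf, with all $u+1$ tails distinct.

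Send the programs on the two side paths along their respective tails. Then $f_I$ and $f_J$ need $m-|I|$ and $m-|J|$ further programs, which is $m+v$ in all. Supply the one that leaves first with root programs. Supply the other with the remaining root programs and the main programs of levels $(0,v]$. These lie on its path because $\max(i,j)\ge v$. Divide the remaining $(u-1)m$ main programs equally among the other tails.

By (R), each of the $u+1$ tails is computed by tokens of weight at least $q$. These sets of tokens are disjoint, and their total weight is at most $C+c(I)+c(J)$. ∎

**Lemma 3** *Let $n=2m$, $G(i)=c_0+\dots+c_i-q$ and $E=C-2q$. For $i,j\ge0$ with $i+j\le m$,*

$$|G(i+j)-G(i)-G(j)|\le2E.$$

PROOF. Note that $G(0)\ge0$ and $G(m)=q+E$. Lemma 2 with $I=(j,i+j]$ and $J=(i,m]$ gives $G(i+j)-G(i)-G(j)\ge-2E$.

Suppose that $G(i+j)-G(i)-G(j)>2E$. Let $f$ be a tail at the main leaf. Send along $f$ exactly $i$ root programs and the main programs of levels $(0,j]\cup(i+j,m]$. These are $m$ programs. Wait until main tokens of weight at least $q$ are seen to extend the stem of $f$. By (R), this happens.

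*Case 1: The root tokens seen weigh more than $G(i)$.* Choose a path of length $i$ that shares only the root with the main path. Send its $i$ nonroot programs and the other $m-i$ root programs along a tail at its end. The tokens that can still compute this tail weigh less than $c_0+\dots+c_i-G(i)=q$. This contradicts (R).

*Case 2: They weigh at most $G(i)$.* Then the tokens seen at levels $(j,i+j]$ weigh at least

$$q-G(i)-\big(G(j)-G(0)\big)-\big(G(m)-G(i+j)\big)>E.$$

Send $m-i-j$ more root programs along $f$. Now $m$ programs of levels at most $j$ compute $f$. By (R), so do tokens of those levels of weight at least $q$. Thus main tokens of levels at most $i+j$, of total weight more than $q+E$, extend the stem of $f$.

Choose a path that leaves the main path after level $i+j$ and ends at a leaf. If $i+j=m$, use the main path itself. Let $g\ne f$ be a tail at its end. Send along $g$ the remaining $j$ root programs, the $i$ main programs of levels $(j,i+j]$, and the $m-i-j$ programs on the new part of the path. The tokens that can compute $g$ weigh less than $C-(q+E)=q$. This contradicts (R). ∎

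PROOF. (Theorem 2) Put $\lambda=q/m$, $E=C-\lambda n$, and $\gamma_i=c_i-\lambda$ for $1\le i\le d$. Write $\gamma(I)=\sum_{i\in I}\gamma_i$. Lemma 2 says that $\gamma((0,d])\le E$ and that, for the intervals allowed there,

$$\gamma(I)+\gamma(J)\ge-E.\tag{2}$$

Put $L=m-v$ and arrange $1,\dots,d$ in a cycle. An arc of length $L$ is either an interval or the union of an initial and a final interval. In the latter case the final interval lies in $(v,d]$, because $d-L\ge2v$. So by (2), every such arc has sum at least $-E$. Summing over the $d$ starting points gives

$$-dE\le L\,\gamma((0,d])\le LE.\tag{3}$$

Hence $E\ge0$, that is, $C\ge qn/m$.

(a) If $p>m/n$, lower the threshold to a rational $q$ with $m/n<q\le p$. We obtain $1+(d+1)\varepsilon\ge qn/m$, which is false for small $\varepsilon$.

(b) Taking $c$ copies of each member is a prompt simulation, and $\preceq$ implies $\preceq^*$. So assume $[m,n]\preceq^*[q,s]$. Then $s\ge C\ge qn/m\ge s$. Thus $E=0$ and $(q,s)=(\lambda m,\lambda n)$. It remains to show that $\lambda$ is an integer.

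*Case 1: $n=2m$.* By Lemma 3, $G$ is additive. So $q=G(m)=mG(1)$, and $\lambda=G(1)$ is an integer.

*Case 2: $n>2m$.* Here $L<d$. Equality in (3) shows that every arc of length $L$ has sum zero. Comparing consecutive arcs shows that $\gamma$ has period $L$ on the cycle, and hence period $P=\gcd(L,d)$.

For $1\le j\le d-L$ and $i\in(v,d]$, apply (2) to $I=(j,j+L-1]$ and $J=\{i\}$. Since $\gamma(I)=-\gamma_j$, we get $\gamma_i\ge\gamma_j$. Each of the two ranges contains at least $P$ consecutive integers. So $\gamma$ is constant, and therefore zero. Thus $\lambda=c_1$ is an integer. ∎

**Corollary 3** *Each of $[m,2m]\preceq[q,2q]$ and $[m,2m]\preceq^*[q,2q]$ holds if and only if $m$ divides $q$.*

Consider the simulations of [JSV95], by $[1,2]$ for odd $m\ge3$ and by $[2,4]$ for even $m\ge4$. For the team $\mathbf U$, every delay bound for any such simulation computes $K$. By Proposition 1, some bound is computable from $K$. Corollary 3 also shows that Corollary 2 is optimal for $m\ge2$.

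**Corollary 4** *For $0<p<p'\le1$, $\langle p\rangle\preceq\langle p'\rangle$ if and only if $p$ and $p'$ lie in the same $F_k$.*

PROOF. If $p\le\frac12$, choose $m/n\le\frac12$ with $p\le m/n<p'$. Then $[m,n]\preceq\langle p\rangle$, so Theorem 2(a) excludes $\langle p\rangle\preceq\langle p'\rangle$. If $p,p'\in F_k$, Theorem 1 gives $\langle p\rangle\preceq[k,2k-1]\preceq\langle p'\rangle$. If $p\in F_k$ and $p'\notin F_k$, then $[k,2k-1]\preceq\langle p\rangle$, while $[k,2k-1]\not\preceq\langle p'\rangle$ by Section 2.2. ∎

In particular, the simulation of [DKV92], from probabilities strictly between $\frac{24}{49}$ and $\frac12$ to probability $\frac12$, cannot be made prompt.

### 3.3 Spare machines

**Theorem 3** *Let $q\ge1$ and $k\ge0$. If $[8q,16q]\preceq^*[q,2q+k]$, then $k>\frac1{300}\log_2q$.*

The idea is to add programs gradually to those computing one function $f$. If the simulator commits too many early tokens to $f$, it loses on a side path. If it commits too many late ones, it loses as in Case 2 of Lemma 3. So it must match our additions, up to an error $O(k)$, in every interval of levels. We then keep adding programs to the intervals that it has neglected.

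PROOF. Theorem 2 gives $k\ge1$. Suppose that $q\ge2^{300k}$. Use the construction of Section 3.2 with $m=d=8q$, obtaining $4q$ additional *reserve* programs from the recursion theorem. We specify the strategy for the case that the profile satisfies Lemmas 2 and 3, and derive a contradiction.

In this case $0\le E\le k$. Put $\theta=G(m)/m=(q+E)/(8q)$, so that $\frac18\le\theta\le\frac14$. The standard doubling argument for approximately additive functions gives

$$|G(i)-\theta i|\le6k\qquad(0\le i\le m).\tag{4}$$

Indeed, let $\Delta$ be the largest value of the left side, attained at $i$. One of $i$ and $m-i$, say $j$, is at most $m/2$. By Lemma 3, the value at $j$ is at least $\Delta-2k$, and the value at $2j$ is at least $2(\Delta-2k)-2k$. Hence $\Delta\le6k$.

Let $\alpha$ be the main node of level $6q$, and let $f=\tau_\alpha0^\infty$. In this proof, "main" refers to the path ending at $\alpha$. Start by sending along $f$ exactly $4q$ root programs and all main programs of levels $(2q,6q]$. In each *round*, we send some further main programs of levels in $(0,2q]$ along $f$.

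For $0\le r\le2q$, let $x_r$ count the main programs of levels at most $r$ sent so far. Let $y_r$ count the main tokens of levels at most $r$ seen so far to extend $\tau_\alpha$. Put $x=x_{2q}$ and $y=y_{2q}$. During the rounds, $4q\le x_r\le6q$.

Exactly $m$ of the sent programs have levels at most $10q-x$. We end a round when $q$ main tokens of these levels have been seen to extend $\tau_\alpha$. This must happen, since otherwise the sent programs compute $f$ and (R) fails. So at the end of a round, (4) gives

$$y\ge q-\big(G(10q-x)-G(2q)\big)\ge\theta x-13k.\tag{5}$$

We then check the following two cases.

*Case 1: $y_r>\theta x_r+6k$ for some $r$.* By (4), $y_r>G(x_r)$. Choose a path that leaves the main path after level $r$ and ends at level $x_r$. Along a tail at its end, send its $x_r-r$ new programs and the $m+r-x_r$ unsent main programs of levels at most $r$. At most $q+G(x_r)-y_r<q$ tokens on this path can compute the tail, contradicting (R). This argument needs only $r<x_r\le m$.

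*Case 2: $y-y_r>\theta(x-x_r)+14k$ for some $r$.* Pause all programs. Choose a prefix $\tau\supseteq\tau_\alpha$ of $f$ that contains all values they have enumerated. For $a=1,2$, let $g_a$ consist of $\tau$, then $2q$ entries announcing its own reserve programs with label $a$, then zeros. Send those reserve programs along $g_a$.

Send along $g_1$ the $x_r$ paused programs of levels at most $r$, together with $6q-x_r$ unsent root programs. Now $\mathbf U$ succeeds on $g_1$. Exactly $q+G(6q)$ of the $2q+k$ members of $\mathbf N$ have conjectured on $\tau_\alpha$. So at least $G(6q)-k$ main tokens compute $g_1$. Wait until that many are seen to extend $g_1[|\tau|+1]$.

*Case 2.1: More than $k$ of them have levels above $r$.* There are $2q+r$ unsent main programs of levels at most $r$. Send $2q$ of them along $g_1$. Then $m$ programs of those levels compute $g_1$, and by (R) so do $q$ tokens of those levels. Thus more than $q+k$ members of $\mathbf N$ are wrong on $g_2$, and $\mathbf N$ fails on $g_2$.

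Send the remaining $6q$ main programs along $g_2$. This is possible because they have enumerated nothing outside $\tau$. With the reserve programs, they make $\mathbf U$ succeed on $g_2$, a contradiction.

*Case 2.2: At most $k$ of them have levels above $r$.* Then at least $G(6q)-2k\ge6q\theta-8k$ have levels at most $r$. The updated values $x',y'$ of $x,y$ satisfy

$$x'=6q+(x-x_r)\le m,\qquad y'\ge6q\theta-8k+(y-y_r)>\theta x'+6k.$$

Continue as in Case 1 at level $2q$.

So neither case ever arises. At the end of every round, their failure and (5) give $-27k\le y_r-\theta x_r\le6k$ for all $r$. For an interval $I\subseteq(0,2q]$, let $x(I)$ and $y(I)$ count the programs sent and the tokens seen at levels in $I$. Then

$$|y(I)-\theta x(I)|\le33k.\tag{6}$$

This also holds before the first round, when both counts are zero.

It remains to choose the additions. Put $R=264k+1$ and $P=264k\cdot2^R$. Since $PR\le2^{300k}\le q$, we can choose $P$ disjoint intervals of length $R$ in $(0,2q]$. Initially all are *active*. In each of $R$ rounds, send one new program from each active interval.

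Suppose that $A\ge264k$ intervals are active. Apply (6) to $(0,2q]$ before and after the round. It shows that at most $\theta A+66k\le A/2$ new tokens are seen at these levels. So we can keep active $A/2$ intervals in which no token has been seen. By the choice of $P$, this works in all $R$ rounds.

At the end, an active interval $I$ has $y(I)=0$ and $\theta x(I)\ge R/8>33k$. This contradicts (6). ∎

Our last result shows that the spare machines need only be a vanishing fraction of the team.

**Theorem 4** *Let $0<p\le1$, $q\ge1$ and $L=\lceil\sqrt{q/p}+2/p\rceil$. Then $\langle p\rangle\preceq[q,L^2]$.*

PROOF. Define $\mu$ as in Theorem 1. For each input $\sigma$, divide the real interval $[\mu(\sigma^-),\mu(\sigma))$ among the programs first conjectured at $\sigma$, according to their probabilities. For empty $\sigma$, the interval starts at $0$.

Cut $[0,1)$ into $L$ equal *blocks*, and assign $L$ new machines to each. The machines of a block conjecture at the first $\sigma$ at which the block is filled. Regard their programs as $L$ tokens at position $\sigma$.

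For $\tau\supseteq\sigma$, let $x(\tau)$ be the fraction of the block whose programs have so far been seen to extend $\tau$. Record these observations one at a time, shorter sequences before their extensions. For every $\tau\supsetneq\sigma$, keep exactly $\lfloor Lx(\tau)\rfloor$ tokens at positions extending $\tau$. When this number increases, enough tokens are waiting at $\tau^-$, because

$$\sum_a\lfloor Lx(\tau^-a)\rfloor\le\lfloor Lx(\tau^-)\rfloor\le L.$$

So if a fraction $x$ of the block computes $f$, at least $\lfloor Lx\rfloor$ of its tokens compute $f$.

At the success point on $f$, the filled blocks contain correct programs of total probability at least $p-1/L$. Rounding loses less than one token per block. Hence at least $L^2(p-1/L)-L=pL^2-2L\ge q$ correct programs have been issued. ∎

**Corollary 5** *Let $s(q)$ be the least $s$ such that $[m,2m]\preceq[q,s]$ for all $m$. Then*

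$$2q+\tfrac1{300}\log_2q<s(q)\le\big(\sqrt{2q}+5\big)^2.$$

## 4 Conclusions

Success ratio $\frac12$ is exactly where simulations between teams begin to cost data. Above it, all of them can be made prompt. At and below it, the only prompt inclusions that do not lower the ratio come from copying. This settles prompt simulation for every pair of team types with ratios at least $\frac12$, the range studied in [JSV95].

Two questions remain open. The first is the true order of $s(q)-2q$. The second concerns machines that may diverge on finite inputs. Our lower bounds use totality to compute the profile, and we do not know the classification without it.
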